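\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\def\ud{\mathrm d}
\def\e{\mathrm e}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\etam{\eta_{\mathrm{max}}}

\title[Sustainable investment without disclosure]{Strategic sustainable investment without disclosure: a two-thirds law for abatement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the sustainable investment game of De Angelis, Graciani Rodrigues and Tankov when the investor observes the firm's noisy production capacity but not its spending on emission abatement. The firm is risk-neutral, the investor has a Cobb--Douglas profit function with increasing returns to scale, and the two players have the same discount rate. For every positive volatility and in every pure-strategy Nash equilibrium, however it depends on the history, cumulative abatement grows at most like $t^{2/3}$. The exponent is sharp. If the initial abatement level is large enough and the logarithm of the uncontrolled capacity has negative drift, we construct an equilibrium that attains this rate almost surely. From the same initial states, disclosure allows an equilibrium with linear growth.
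\end{abstract}

\maketitle

\section{INTRODUCTION}

Sustainability reporting rules rest on the idea that investors can reward a firm for reducing its emissions only if they know what the firm does. It is natural to ask how much abatement is lost when they do not know.

De Angelis, Graciani Rodrigues and Tankov \cite{DGT} introduced a game in which this question takes a precise form. A firm pays for abatement out of its production capacity $X$. It does so only because its cumulative abatement $R$ attracts capital from an investor with environmental preferences. They solve the game explicitly when the volatility is zero. If capacity depreciates, the firm eventually abates at the maximum rate, so $R_t$ grows linearly. Disclosure plays no role in that case, because the investor can recover $R$ from $X$ and her own payments. With positive volatility this is no longer true: a fall in capacity may be due to abatement or to bad luck.

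In this paper, we determine how much abatement can be sustained in equilibrium when the investor observes only $X$. We work with a risk-neutral firm, a Cobb--Douglas investor with increasing returns to scale, and a common discount rate. We show that in every pure-strategy Nash equilibrium the expected discounted flow of future abatement is at most of order $R_t^{-1/2}$. Consequently, $R_t$ grows at most like $t^{2/3}$. For large initial abatement we construct an equilibrium that attains the first bound from states at or below the investment threshold. It also attains the second bound if the logarithm of the uncontrolled capacity has negative drift. The exponents do not depend on the parameters of the model.

The mechanism is as follows. The firm has no use for unobserved abatement, so it abates only at moments when it is fully insured against a loss of capacity. Insurance is free at the investment threshold, where lost capacity is replaced at once. In a layer of relative width $\epsilon$ above the threshold, the investor must cover a fraction of order $\epsilon$ of each shock. Capacity spends a fraction of order $\epsilon$ of the time in this layer, so the insurance claims have variance of order $\epsilon^3$. The investor can settle them only by distorting her later investments, and her loss is quadratic in the distortion. On the same scale, her gain from abatement is of order $\epsilon/R$. Hence $\epsilon^3\lesssim\epsilon/R$, which gives $\dot R\lesssim R^{-1/2}$ on average.

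Our mathematical contribution is to turn this balance into matching bounds. The upper bound assumes neither a Markov property nor any regularity of the strategies. It relies on an explicit formula for the frontier of the two players' payoffs in the absence of abatement, and on an estimate of the time that capacity can spend near a history-dependent threshold. The lower bound is a construction in which short abatement phases alternate with phases that settle the claims.

\subsection{Review of literature}
For positive volatility, \cite{DGT} provides a verification theorem and numerical solutions, both with observable abatement. Equilibria of other nonzero-sum games of singular control with observable actions are constructed in \cite{DF,DGV,Kwon,Steg}. Disclosure and greenwashing are studied, in different models, in \cite{CTZ,Chen,GS}, and \cite{BPT} designs contracts that reward disclosure. In our setting there are no reports and no enforceable contracts. We are not aware of earlier results on the game of \cite{DGT} with hidden abatement.

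Our methods come from the theory of imperfect monitoring. Bagwell \cite{Bag} showed that a small amount of noise can destroy the strategic value of a first move in pure strategies; see \cite{vDH} for the role of mixing. We describe incentives through the volatility of the continuation payoff, as in Sannikov \cite{San}. Bohren \cite{Boh} studies incentives created by a persistent state in continuous time. The closest antecedent of our upper bound is the work of Sugaya and Wolitzky \cite{SW}, who bound incentives in all equilibria of a repeated game through the variance of continuation payoffs. Our construction borrows from the review strategies of Radner \cite{Rad} and the self-enforcing bonuses of Levin \cite{Lev}. The feature specific to the present game is that the cost of insurance vanishes at a reflecting boundary. This is what produces the exponent $2/3$.

\subsection{Structure of the paper}
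Section \ref{sec:model} contains the model and the main results. In Section \ref{sec:iso} we collect facts about barrier policies. We prove the upper bound in Section \ref{sec:upper} and construct the equilibria in Section \ref{sec:lower}. Section \ref{sec:concl} concludes.

\section{Model formulation and main results}\label{sec:model}

\subsection{Model formulation}
Let $\nu$ be the cumulative investment and $\eta\in[0,\etam]$ the abatement rate. As in \cite{DGT}, the state evolves according to
\begin{equation}\label{eq:dyn}
\ud X_t=\mu X_t\ud t+\sigma X_t\ud B_t+\ud\nu_t-\eta_t\ud t,\qquad \ud R_t=\eta_t\ud t,
\end{equation}
with $X_{0-}=x>0$ and $R_0=r\ge0$. The payoffs of the firm and of the investor are
\[
\mathcal J^F=\E\int_0^\infty\e^{-\rho t}X_t\,\ud t,\qquad
\mathcal J^I=\E\int_0^\infty\e^{-\rho t}R_t^\gamma X_t^\beta\,\ud t-\alpha N,\qquad
N\triangleq\E\int_{[0,\infty)}\e^{-\rho t}\ud\nu_t,
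\]
where $\alpha>0$. We set $\mathcal J^I=-\infty$ if $N=\infty$. To keep the capacity positive, we fix an arbitrary $\underline x>0$ and allow the firm to abate only while $X_t\ge\underline x$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
We have $\sigma>0$, $\rho>\max(\mu,0)$, and $\beta,\gamma\in(0,1)$ with $\beta+\gamma>1$.
\end{assumption}

These are the benchmark profit functions of \cite{DGT}, except for the borderline case $\beta+\gamma=1$. The discount rates are equal, as in the numerical examples there.

The investor knows $r$ and observes $X$ and $\nu$. She does not observe $\eta$, either directly or through her payoff. Equivalently, she observes $Y_t=B_t-\int_0^t\eta_s/(\sigma X_s)\,\ud s$. We use the weak formulation that is customary for hidden actions. Let $Y$ be the coordinate process on $C([0,\infty))$ with Wiener measure $\P^0$. Let $(\mathcal F_t)$ be its right-continuous filtration, augmented with the null sets of finite horizon.

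A \emph{strategy of the investor} is an adapted, nondecreasing, c\`adl\`ag process $\nu$ with $\nu_{0-}=0$. It determines $X>0$ through
\[
\ud X_t=\mu X_t\ud t+\sigma X_t\ud Y_t+\ud\nu_t .
\]
An \emph{abatement policy} for $\nu$ is a progressively measurable process $\eta$ with $0\le\eta_t\le\etam1_{\{X_t\ge\underline x\}}$. By Girsanov's theorem, it determines a measure $\P^{\eta,\nu}$, locally equivalent to $\P^0$, under which $B=Y+\int_0^\cdot\eta_s/(\sigma X_s)\,\ud s$ is a Brownian motion. Then \eqref{eq:dyn} holds, and payoffs are computed under this measure. We write $\E_t$ for the conditional expectation given $\mathcal F_t$.

The firm observes the investor's actions and may react to them. A \emph{strategy of the firm} assigns a policy $\eta[\nu]$ to each $\nu$, in such a way that $\eta[\nu]$ and $\eta[\nu']$ agree before the first time at which $\nu$ and $\nu'$ differ.

\begin{definition}\label{def}
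A pair of strategies $(\eta[\cdot],\nu^*)$, with $\eta^*\triangleq\eta[\nu^*]$, is an equilibrium if $\mathcal J^I(\eta^*,\nu^*)>-\infty$ and
\[
\mathcal J^F(\eta^*,\nu^*)\ge\mathcal J^F(\eta,\nu^*),\qquad
\mathcal J^I(\eta^*,\nu^*)\ge\mathcal J^I(\eta[\nu],\nu),
\]
for all policies $\eta$ for $\nu^*$ and all strategies $\nu$.
\end{definition}

This is Nash equilibrium in pure strategies. Arbitrary dependence on the history is allowed, and so are threats that are not credible.

Set $\delta\triangleq\rho-\mu$ and $p\triangleq\gamma/(1-\beta)>1$. Let $-m<0$ and $n>1$ be the roots of $\frac{\sigma^2}2z(z-1)+\mu z=\rho$. If the firm never abates, the investor optimally reflects $X$ at
\[
\hat a(r)\triangleq\Big(\frac{\beta(n-1)}{\alpha\delta(n-\beta)}\Big)^{\frac1{1-\beta}}r^p .
\]
We denote her payoff in that case by $\hat v(r,x)$; see Section \ref{sec:iso}. Constants $c,C,r_*>0$ depend only on $\mu,\sigma,\rho,\alpha,\beta,\gamma,\etam,\underline x$, and may change from line to line.

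\subsection{Main results, part 1: a bound for all equilibria}

\begin{theorem}[\bf Upper bound]\label{thm:upper}
Let Assumption \ref{ass} hold. There are $C$ and $r_*$ such that every equilibrium, from every initial state $(r,x)$, has the following properties.
\begin{itemize}
\item[(i)] For every $t\ge0$, almost surely,
\[
\E_t\int_t^\infty\e^{-\rho(s-t)}\eta^*_s\,\ud s\le\frac C{\sqrt{1+R_t}} .
\]
\item[(ii)] We have $\E[R_t^{3/2}]\le r^{3/2}+C(1+t)$ and $\limsup_{t\to\infty}t^{-2/3}R_t\le C$ almost surely.
\item[(iii)] If $r\ge r_*$, then $\mathcal J^I(\eta^*,\nu^*)-\hat v(r,x)\le C\hat a(r)r^{-3/2}$.
\end{itemize}
\end{theorem}

\subsection{Main results, part 2: sharpness and the value of disclosure}

\begin{theorem}[\bf Attainability]\label{thm:lower}
Let Assumption \ref{ass} hold. There are $c$ and $r_*$ such that, for all $r\ge r_*$ and $x>0$, there is an equilibrium with the following properties.
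\begin{itemize}
\item[(i)] With $\phi\triangleq(1\wedge\hat a(r)/x)^m$,
\[
\E\int_0^\infty\e^{-\rho t}\eta^*_t\,\ud t\ge\frac{c\,\phi}{\sqrt r},\qquad
\mathcal J^I(\eta^*,\nu^*)-\hat v(r,x)\ge c\,\phi\,\hat a(r)r^{-3/2}.
\]
\item[(ii)] If $\mu<\sigma^2/2$, then $\liminf_{t\to\infty}t^{-2/3}R_t\ge c$ almost surely.
\end{itemize}
The only threat used is to stop abating forever, which is itself an equilibrium strategy from every state.
\end{theorem}

The condition in (ii) covers the range $\mu\le0$ of the explicit solution in \cite{DGT}.

For comparison, suppose that abatement is disclosed. As in \cite{DGT}, controls are then adapted to $B$, and each player may use a rule that reacts to the other's control. A pair of rules is a Nash equilibrium if no player gains by replacing his or her rule with another adapted control.

\begin{proposition}[\bf Disclosure]\label{prop:disc}
Let Assumption \ref{ass} hold. For $r\ge r_*$ and $x>0$, the game with disclosure has a Nash equilibrium in which $R_t=r+\etam t$ and $\mathcal J^I-\hat v(r,x)\ge c\,\hat a(r)/r$.
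\end{proposition}

\section{The investor's problem in isolation}\label{sec:iso}

The problem without abatement is treated in \cite[Section 5.1]{DGT}.\footnote{The constant in $\hat a$ is printed there with a factor $m-\beta+2$, where our calculation gives $m+\beta$.} We also need the barrier policies that are not optimal. Let $\mathcal L=\frac{\sigma^2}2x^2\partial_{xx}+\mu x\partial_x$. For $q\in\{\beta,1\}$ and $L>0$, define
\[
F_q(x,L)\triangleq\lambda_q\Big[(x\vee L)^q+\frac qm\,\frac{L^{q+m}}{(x\vee L)^m}\Big],\qquad
\frac1{\lambda_q}\triangleq\frac{\sigma^2}2(m+q)(n-q).
\]
This is the expected discounted integral of $X^q$ when $X$ is reflected at $L$ and there is no abatement. We write $W=F_1$ and $F=F_\beta$, and we set
\[
z_*\triangleq\frac{\delta m}{m+1}=\frac{\rho(n-1)}n,\qquad
\kappa(L)\triangleq\frac{\beta(n-1)}{n-\beta}L^{\beta-1}.
\]
Here we used $\rho=\frac{\sigma^2}2mn$ and $\lambda_1=1/\delta$. Differentiation gives
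\begin{gather}
W_x=\delta^{-1}\big(1-(L/x)^{m+1}\big)^+,\qquad W_L=z_*^{-1}(1\wedge L/x)^m,\qquad F_L=\kappa(L)W_L,\label{eq:der}\\
(\mathcal L-\rho)F_q+x^q=-\Big(\frac n{n-q}L^q-x^q\Big)1_{\{x<L\}}\qquad(x\ne L).\label{eq:ode}
\end{gather}

\begin{lemma}\label{lem:H}
Let $H^L(x)\triangleq F(x,L)-\kappa(L)W(x,L)$, $\xi=x/L$ and $\omega(\xi)\triangleq1\wedge|\xi-1|$. Then $H^L$ is $C^2$, we have $H^L_x=0$ for $\xi\le1$, and
\begin{gather*}
0\le-H^L_x\le\min\big\{\kappa(L)/\delta,\ CL^{\beta-1}\omega(\xi)^2\big\},\\
(\mathcal L-\rho)H^L+x^\beta-\kappa(L)x=-L^\beta g(\xi),\qquad\text{where}\quad c(1-\xi)^+\le g(\xi)\le(1-\xi)^+.
\end{gather*}
\end{lemma}
\begin{proof}
Let $\varkappa=(m+\beta)/(m+1)$, so that $\kappa(L)/\delta=\lambda_\beta\beta\varkappa L^{\beta-1}$. For $\xi\ge1$,
\[
H^L_x=\lambda_\beta\beta L^{\beta-1}\big[\xi^{\beta-1}-\varkappa-(1-\varkappa)\xi^{-m-1}\big].
\]
The bracket has derivative $(1-\beta)(\xi^{-m-2}-\xi^{\beta-2})$. It therefore has a double zero at $1$ and decreases to $-\varkappa$. Next, \eqref{eq:ode} gives $g=0$ on $[1,\infty)$ and $g(\xi)=1-\xi^\beta-\frac{\beta(n-1)}{n-\beta}(1-\xi)$ on $(0,1)$. The bounds follow from $\beta(1-\xi)\le1-\xi^\beta\le1-\xi$.
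\end{proof}

For $r>0$ we have $r^\gamma\kappa(\hat a(r))=\alpha\delta$. By \eqref{eq:der},
\begin{equation}\label{eq:vhat}
\hat v(r,x)\triangleq\max_{L>0}\big\{r^\gamma F(x,L)-\alpha(\delta W(x,L)-x)\big\}=\alpha x+r^\gamma H^{\hat a(r)}(x).
\end{equation}
The function $\hat v$ is $C^{1,2}$ and $0\le\hat v_x\le\alpha$. The product $r^\gamma\hat a(r)^\beta$ is a constant multiple of $\hat a(r)$, which we use repeatedly. Letting $L\to0$ in \eqref{eq:vhat}, and using $\delta W\ge x$, we get
\begin{equation}\label{eq:vbounds}
\lambda_\beta r^\gamma x^\beta\le\hat v(r,x)\le\lambda_\beta r^\gamma x^\beta+C\hat a(r).
\end{equation}
Moreover, $\hat v_r=\gamma r^{\gamma-1}F(x,\hat a(r))$. Since $p>1$, it follows that
\begin{equation}\label{eq:gain}
\hat v_r-\hat v_x\ge\hat v_r-\alpha\ge c\,\hat a(r)/r\qquad\text{for }r\ge r_*.
\end{equation}

Now let $(\eta,\nu)$ satisfy $N<\infty$. The Burkholder--Davis--Gundy inequality gives $\E\sup_{t\le T}X_t<\infty$ for finite $T$. Thus stochastic integrals of bounded multiples of $X$ are martingales. It\^o's formula for $\e^{-\rho t}X_t$ shows that $\mathcal J^F<\infty$, that $\E[\e^{-\rho t}X_t]\to0$, and that
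\begin{equation}\label{eq:budget}
\delta\mathcal J^F=x+N-\E\int_0^\infty\e^{-\rho t}\eta_t\,\ud t .
\end{equation}
Define the investor's \emph{loss} by
\[
\ud\ell_t\triangleq R_t^\gamma\hat a(R_t)^\beta g\big(X_t/\hat a(R_t)\big)\ud t+(\alpha-\hat v_x)\,\ud\nu_t\ge0 .
\]
At a jump, the last term means $\int_{X_{t-}}^{X_t}(\alpha-\hat v_x(R_t,u))\,\ud u$. Let $V_T$ be her continuation payoff at a stopping time $T$, including the cost of any lump sum at $T$. We apply It\^o's formula to $\e^{-\rho t}\hat v(R_t,X_t)$ and use Lemma \ref{lem:H} and $\hat v\le C(x+\hat a(r))$. On $\{T<\infty\}$ this yields
\begin{equation}\label{eq:id}
V_T=\hat v(R_T,X_{T-})+\E_T\int_{[T,\infty)}\e^{-\rho(t-T)}\big[(\hat v_r-\hat v_x)\eta_t\,\ud t-\ud\ell_t\big].
\end{equation}
In particular, $V_T\le\hat v(R_T,X_{T-})$ if there is no abatement after $T$.

We can also freeze the first argument of $\hat v$ at $r$. Let $\ell^r$ be the loss with $r$ in place of $R_t$. The same calculation gives
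\begin{equation}\label{eq:Delta}
\Delta\triangleq\hat v(r,x)-\E\int_0^\infty\e^{-\rho t}r^\gamma X_t^\beta\,\ud t+\alpha N
=\E\int_{[0,\infty)}\e^{-\rho t}\big[\hat v_x(r,X_t)\eta_t\,\ud t+\ud\ell^r_t\big]\ge0 .
\end{equation}

We end the section with two estimates for reflected processes.

\begin{lemma}\label{lem:layer}
Let $S\le T$ be stopping times and $h\in(0,1]$. On $[S,T]$, let $y\ge0$ satisfy $\ud y_t=b_t\ud t+\sigma\ud B_t+\ud k_t$ with $|b|\le b_0$. Assume that $k$ is nondecreasing and increases only at times when $y_t\le h$. Set $O_t=\int_S^t1_{\{y_s<h\}}\ud s$. The following hold, with $C$ depending only on $b_0$ and $\sigma$.
\begin{itemize}
\item[(i)] If $T\le S+1$, then $\E_S[k_T-k_S]\le C$ and $\E_S[O_T]\le Ch$.
\item[(ii)] If $k$ is continuous and increases only when $y=0$, then
\[
2h(k_t-k_S)\le h^2+CO_t+M_t,\qquad S\le t\le T,
\]
where $M$ is a continuous martingale with $M_S=0$ and $\langle M\rangle_t\le Ch^2O_t$.
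\end{itemize}
\end{lemma}
\begin{proof}
The first bound in (i) follows from It\^o's formula for $\e^{-y}$, whose derivative is at most $-\e^{-1}$ wherever $k$ acts. For the other bounds, apply It\^o's formula to $((h-y)^+)^2$. This function lies in $[0,h^2]$, its first derivative lies in $[-2h,0]$ and equals $-2h$ at $0$, and its second derivative is $2\cdot1_{\{y<h\}}$.
\end{proof}

\section{Proof of the upper bound}\label{sec:upper}

\subsection{The firm's incentives}
Fix $\nu$ and a best response $\eta$ of the firm, with $N<\infty$. The martingale representation property is preserved under locally equivalent changes of measure \cite[Theorem III.5.24]{JS}. Hence the firm's continuation payoff $w_t\triangleq\E_t\int_t^\infty\e^{-\rho(s-t)}X_s\,\ud s$ is continuous and satisfies
\begin{equation}\label{eq:w}
\ud w_t=(\rho w_t-X_t)\,\ud t+\zeta_t\sigma X_t\,\ud B_t
\end{equation}
for a predictable process $\zeta$.

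\begin{lemma}\label{lem:IC}
We have $\delta w_t\ge X_t$ for all $t$, and $\zeta\le0$ almost everywhere on $\{\eta>0\}$.
\end{lemma}
\begin{proof}
On any event in $\mathcal F_t$ the firm may stop abating from time $t$. It then obtains at least $X_t/\delta$, which proves the first claim.

Let $\tau$ be the first time at which $t+w_t+\int_0^t\zeta_s^2X_s^2\,\ud s$ exceeds a given level. Let $\eta'=\eta1_{\{\zeta\le0\}}$ up to $\tau$, and $\eta'=\eta$ afterwards. The two measures have the same conditional law given $\mathcal F_\tau$, and the firm's payoff does not involve $R$. So the continuation payoff of $\eta'$ at $\tau$ is $w_\tau$. By \eqref{eq:w} and Girsanov's theorem,
\[
\mathcal J^F(\eta',\nu)=w_0+\E^{\eta',\nu}\int_0^\tau\e^{-\rho t}\zeta_t^+\eta_t\,\ud t .
\]
Optimality forces the integral to vanish, and the level is arbitrary.
\end{proof}

\subsection{The cost of insurance}
Let $A=\hat a(r)$ and
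\[
\mathcal T\triangleq\E\int_0^\infty\e^{-\rho t}1_{\{\eta_t>0\}}\big(1+(w_t/A)^\beta\big)\ud t .
\]
This is finite, because $\E[w_t]\le\e^{\rho t}w_0$ and $\beta<1$. The next proposition is the main estimate.

\begin{proposition}\label{prop:key}
For $r\ge r_*$ and $0<\epsilon\le\frac14\min(z_*,\delta-z_*)$,
\[
\mathcal T\le C\epsilon+\frac{C\Delta}{A\epsilon^2}.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: two consequences of \eqref{eq:Delta}.} We claim that
\begin{equation}\label{eq:s1}
\E\int_0^\infty\e^{-\rho t}1_{\{X_t\le A/2\}}\ud t\le\frac{C\Delta}A,\qquad N\le C(A+\Delta).
\end{equation}
The first bound holds because $g\ge c$ on $(0,1/2]$. For the second, let $\tilde v$ be the function $\hat v$ with $\alpha/2$ in place of $\alpha$. Inequality \eqref{eq:Delta} for $\tilde v$ reads $\frac\alpha2N\le\Delta+\tilde v(r,x)-\hat v(r,x)$. By \eqref{eq:vbounds}, $\tilde v-\hat v\le CA$.

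\emph{Step 2: abatement away from the threshold is costly.} Set $Z=X/w$. We claim that
\begin{equation}\label{eq:s2}
r^\gamma\,\E\int_0^\infty\e^{-\rho t}1_{\{\eta_t>0\}}w_t^\beta(Z_t-z_*)^2\,\ud t\le C\Delta .
\end{equation}
For $w>x/\delta$, let $L=L(x,w)$ be the unique solution of $W(x,L)=w$. This is the barrier that would give the firm the payoff $w$ without abatement. Define
\[
Q(x,w)\triangleq F(x,L)=H^L(x)+\kappa(L)w\ge0 .
\]
By \eqref{eq:der}, $Q_w=\kappa(L)$ and $Q_x=H^L_x(x)\le0$. Since $\partial_LH^L_x=-\kappa'(L)W_x$, the function $Q$ is $C^2$, and
\[
Q_{xx}+2\zeta Q_{xw}+\zeta^2Q_{ww}=H^L_{xx}+\frac{\kappa'(L)}{W_L}(\zeta-W_x)^2 .
\]

For $\iota>0$, the process $w^\iota_t=w_t+\iota\e^{\rho t}$ also solves \eqref{eq:w}, and $w^\iota>X/\delta$. Put $L=L(X,w^\iota)$ and $\xi=X/L$. Investment can only lower $Q$. So It\^o's formula and Lemma \ref{lem:H} show that
\[
\e^{-\rho t}Q(X_t,w^\iota_t)+\int_0^t\e^{-\rho s}(X_s^\beta+D_s)\,\ud s
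\]
is a local supermartingale, where
\[
D=L^\beta g(\xi)+\frac{\sigma^2X^2|\kappa'(L)|}{2W_L}(\zeta-W_x)^2+\eta H^L_x(X).
\]
We next show that
\begin{equation}\label{eq:D}
D\ge c\,(w^\iota)^\beta\omega(\xi)^21_{\{\eta>0\}}-C1_{\{X\le C\}} .
\end{equation}
If $\eta=0$, then $D\ge0$. If $\xi\le1$, then $H^L_x=0$ and $w^\iota=L/z_*$, so the first term of $D$ suffices. If $\eta>0$ and $\xi>1$, then $w^\iota\le X/z_*$. In this case Lemma \ref{lem:IC} gives $W_x-\zeta\ge W_x\ge c\,\omega(\xi)$, and hence
\[
D\ge L^{\beta-1}\omega(\xi)^2\big(cX\xi^{m+1}-C\big).
\]
When $cX\xi^{m+1}\ge2C$, this is at least $\frac c2X^\beta\omega(\xi)^2$. Otherwise, since $X\ge\underline x$, the quantities $X$, $\xi$ and $1/L$ are bounded by a constant. This proves \eqref{eq:D}.

The local supermartingale is therefore bounded below, and
\[
\E\int_0^\infty\e^{-\rho t}(X_t^\beta+D_t)\,\ud t\le Q(x,w_0+\iota).
\]
By \eqref{eq:vhat} and \eqref{eq:budget},
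\[
r^\gamma Q(x,w_0+\iota)\le\hat v(r,x)+\alpha\big(\delta(w_0+\iota)-x\big)\le\hat v(r,x)+\alpha N+\alpha\delta\iota .
\]
Thus $r^\gamma\E\int_0^\infty\e^{-\rho t}D_t\,\ud t\le\Delta+\alpha\delta\iota$. For large $r$, the last term in \eqref{eq:D} contributes at most $Cr^\gamma\Delta/A\le C\Delta$, by \eqref{eq:s1}. Finally, $X/w^\iota=\xi/W(\xi,1)$ is a bounded Lipschitz function of $\xi$ that equals $z_*$ at $\xi=1$. So $|X/w^\iota-z_*|\le C\omega(\xi)$. Letting $\iota\to0$ and using Fatou's lemma, we obtain \eqref{eq:s2}.

\emph{Step 3: little time is spent abating near the threshold.} We claim that
\begin{equation}\label{eq:s3}
\E\int_0^\infty\e^{-\rho t}1_{\{\eta_t>0,\ |Z_t-z_*|\le\epsilon\}}w_t\,\ud t\le C\epsilon N .
\end{equation}
Let $\chi$ be continuous, with $1_{\{|z-z_*|\le\epsilon\}}\le\chi(z)\le1_{\{|z-z_*|\le2\epsilon\}}$. Its support lies in $(0,\delta)$. The function
\[
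\Psi(x,w)\triangleq\int_0^\delta\chi(z)(zw-x)^+\,\ud z
\]
is $C^2$ and satisfies $0\le\Psi\le Cw$ and $\Psi_x\ge-4\epsilon$. Apart from the investment term, the drift of $\Psi(X,w)$ is
\[
\rho\Psi+\int_Z^\delta\chi(z)\big[(\delta-z)X+\eta\big]\ud z+\frac{\sigma^2}2\chi(Z)Z^2w\,(1-Z\zeta)^2 .
\]
The integral is nonnegative, and $1-Z\zeta\ge1$ on $\{\eta>0\}$. Along a localizing sequence $\tau\uparrow\infty$ we get
\[
c\,\E\int_0^\tau\e^{-\rho t}1_{\{\eta_t>0\}}\chi(Z_t)w_t\,\ud t\le4\epsilon N+C\E[\e^{-\rho\tau}w_\tau].
\]
The last expectation equals $\E\int_\tau^\infty\e^{-\rho t}X_t\,\ud t$, which tends to zero. This proves \eqref{eq:s3}.

\emph{Step 4: conclusion.} We split the integral $\mathcal T$ into three parts. Where $w<A/(2\delta)$, we have $X<A/2$ and the integrand is bounded, so \eqref{eq:s1} applies. Elsewhere, $1+(w/A)^\beta\le C(w/A)^\beta\le Cw/A$. There we use \eqref{eq:s2} on $\{|Z-z_*|>\epsilon\}$ and \eqref{eq:s3} on the complement. Altogether,
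\[
\mathcal T\le\frac{C\Delta}A+\frac{C\Delta}{r^\gamma A^\beta\epsilon^2}+\frac{C\epsilon N}A ,
\]
and the bound on $N$ in \eqref{eq:s1} completes the proof.
\end{proof}

\subsection{The investor's incentives}

\begin{proof}[{\bf Proof of Theorem \ref{thm:upper}}]
Let $r\ge r_*$. For any pair $(\eta,\nu)$ with $N<\infty$, Fubini's theorem gives
\begin{equation}\label{eq:Sigma}
\mathcal J^I=\hat v(r,x)-\Delta+\Sigma,\qquad
\Sigma\triangleq\E\int_0^\infty\e^{-\rho s}\gamma R_s^{\gamma-1}\eta_s\,\E_s\Big[\int_s^\infty\e^{-\rho(t-s)}X_t^\beta\,\ud t\Big]\ud s .
\end{equation}

Suppose that the investor deviates by reflecting $X$ at the constant level $A$, and let $\eta$ be the firm's reaction. Then $N<\infty$ by Lemma \ref{lem:layer}(i). Also $X\ge A$ and $\ell^r=0$. By \eqref{eq:Delta} and \eqref{eq:Sigma}, she obtains at least
\[
\hat v(r,x)+\E\int_0^\infty\e^{-\rho s}\eta_s\big(\gamma R_s^{\gamma-1}A^\beta/\rho-\alpha\big)\ud s\ge\hat v(r,x)-C\e^{-\rho r/\etam}.
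\]
Indeed, for large $r$ the integrand is nonnegative as long as $R_s\le2r$.

In equilibrium we therefore have $\Delta\le\Sigma+C\e^{-\rho r/\etam}$. By Jensen's inequality, the conditional expectation in \eqref{eq:Sigma} is at most $\rho^{\beta-1}w_s^\beta$. Hence $\Sigma\le CA\mathcal T/r$. Proposition \ref{prop:key} now yields
\[
\mathcal T\le C\epsilon+\frac{C\mathcal T}{r\epsilon^2}+\frac{C\e^{-\rho r/\etam}}{\epsilon^2}.
\]
Taking $\epsilon=(2C/r)^{1/2}$, we find $\mathcal T\le Cr^{-1/2}$. This proves (i) at $t=0$. It also proves (iii), because $\Delta\ge0$.

At a later time $t$, the investor knows $R_t$, since the equilibrium policy is a functional of her observations. On any event in $\mathcal F_t$ contained in $\{R_t\ge r_*\}$, she may switch to reflection at $\hat a(R_t)$. This changes nothing before $t$ or outside the event. Lemma \ref{lem:IC} holds at all times. So the whole argument applies with $\E_t$ in place of $\E$ and $(R_t,X_t)$ in place of $(r,x)$. On $\{R_t<r_*\}$, the bound (i) is trivial.

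For (ii), let $U_i=R_{i+1}^{3/2}-R_i^{3/2}\le\frac32(R_i+\etam)^{1/2}(R_{i+1}-R_i)$. By (i), $\E_i[U_i]\le C$, which gives the moment bound. Since $0\le U_i\le C(1+r+i)^{1/2}$, we also have $\E[U_i^2]\le C(1+r+i)^{1/2}$. We use the strong law for martingales \cite[Theorem 2.18]{HH} in the form
\begin{equation}\label{eq:slln}
\sum_{i\ge1}i^{-2}\E[U_i^2]<\infty\quad\Longrightarrow\quad\frac1j\sum_{i<j}\big(U_i-\E_i[U_i]\big)\to0\quad\text{a.s.}
\end{equation}
It gives $\limsup_jR_j^{3/2}/j\le C$.
\end{proof}

\begin{remark}
The bound (i) at $t=0$ and the bound (iii) remain valid if the firm privately draws its strategy at random. Almost every draw is then a best response to $\nu^*$, with the same $w_0$. Proposition \ref{prop:key} and the bound on $\Sigma$ are linear in $(\mathcal T,\Delta,\Sigma)$, so they can be averaged over the draw. Our proof of (ii) does not extend to this case, because the investor no longer knows $R_t$.
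\end{remark}

\section{Construction of an equilibrium}\label{sec:lower}

The construction has two parameters, $K\ge1$ and $\varepsilon_0\in(0,1]$. We choose first $K$, then $\varepsilon_0$, and finally $r_*$. Until these choices are made, $c$ and $C$ do not depend on $K$ or $\varepsilon_0$, provided that $r_*$ is large enough. We define the cumulative logarithmic investment $k$ by
\begin{equation}\label{eq:k}
\log X_t=\log x+(\mu-\sigma^2/2)t+\sigma Y_t+k_t .
\end{equation}
We will always have $X\ge\hat a(r)/2\ge1\vee\underline x$ and $R\ge1$. So Lemma \ref{lem:layer} will apply with $b_0=|\mu-\sigma^2/2|+(1+p)\etam$.

\subsection{The strategies}
We define $\nu^*$, $\eta^*$ and a promised payoff $w$ as functionals of $Y$. In this definition $R$ is computed from $\eta^*$. Nobody acts before $\tau_0\triangleq\inf\{t\ge0:X_t\le\hat a(r)\}$, and until then $w=W(X,\hat a(r))$. After that, play proceeds in cycles. Cycle $j$ starts at a time $\tau_j$. We set
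\[
r_j=R_{\tau_j},\qquad A_j=\hat a(r_j),\qquad \epsilon_j=\varepsilon_0r_j^{-1/2},\qquad \theta_j=K\epsilon_j^{3/2}.
\]
By induction, the cycle starts with $w=W(X,A_j)$ and $X\le\e^{0.05}A_j$.

\emph{Abatement phase.} The investor reflects $X$ at $A_j$, with an initial lump sum if $X<A_j$. The firm uses $\eta^*=\etam1_{\{X<A_j\e^{\epsilon_j}\}}$. The promised payoff is $w=W(X,A_j)+G$, where the insurance claim $G$ solves
\[
\ud G_t=\rho G_t\,\ud t-1_{\{\eta^*_t>0\}}W_x(X_t,A_j)\sigma X_t\,\ud Y_t,\qquad G_{\tau_j}=0 .
\]
The phase ends at the first time $\varsigma_j$ at which $t=\tau_j+1$, or $X=2A_j$, or $|G|=\theta_jA_j$.

There is no further abatement in the cycle, so $A_{j+1}$ is known at $\varsigma_j$. For large $r_*$ we have $0\le\log(A_{j+1}/A_j)\le p\etam/r_j\le\theta_j$. Also, $W_L\ge c$ when $X\le2A_j$ and $L\ge A_j/2$. Hence at time $\varsigma_j$ we can write $w=W(X,L)$ with
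\[
|\log(L/A_{j+1})|\le\vartheta_j\triangleq C_1\theta_j ,
\]
where $C_1\ge1$ does not depend on $K$ or $\varepsilon_0$.

\emph{Settlement phase.} The firm does not abate. We keep $w=W(X,L)$ and steer $L$ to $A_{j+1}$.
\begin{itemize}
\item[(a)] If $L<A_{j+1}$, the investor reflects $X$ at the lower level $A'=A_{j+1}\e^{-2\vartheta_j}$, and
\[
\ud L_t=(\rho L_t-z_*X_t)1_{\{X_t<L_t\}}\ud t .
\]
The right-hand side is nonnegative, and it is nondecreasing and left-continuous in $L$. So the Picard iterates increase to an adapted solution, which is the one we use. The phase ends when $L=A_{j+1}$. At that time $X\le A_{j+1}$, by continuity.
\item[(b)] If $L\ge A_{j+1}$, the investor reflects $X$ at the higher level $A'=A_{j+1}\e^{2\vartheta_j}$, with an initial lump sum if needed. Each unit of investment lowers $L$ so as to leave $W(X,L)$ unchanged, that is, $\ud L=-(W_x/W_L)\ud\nu$. The phase ends as soon as $L=A_{j+1}$ and $X\le A'$. The lump sum is cut short if this happens in the course of it.
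\end{itemize}
The end of the settlement phase is $\tau_{j+1}$, which may be infinite.

It\^o's formula, \eqref{eq:der} and \eqref{eq:ode} show that $w$ is continuous and that, in every phase,
\begin{equation}\label{eq:prom}
\ud w_t=(\rho w_t-X_t)\,\ud t+\zeta_t\sigma X_t\,\ud Y_t,\qquad 0\le\zeta\le1/\delta,\qquad\zeta\eta^*=0 .
\end{equation}
Here $\zeta=W_x1_{\{\eta^*=0\}}$. We also have $0\le w\le C(X+\hat a(R))$. Since $\vartheta_j$ is nonincreasing in $j$, the following holds at all times after $\tau_j$:
\begin{equation}\label{eq:band}
X_t\ge\hat a(R_t)\e^{-2\vartheta_j},\quad\text{and $\nu^*$ increases only when }X_t\le\hat a(R_t)\e^{2\vartheta_j}.
\end{equation}

Finally, the firm's strategy is $\eta[\nu]_t=\eta^*_t1_{\{t<T_\nu\}}$, where $T_\nu\triangleq\inf\{t\ge0:\nu_t\ne\nu^*_t\}$.

\subsection{Estimates for one cycle}

\begin{lemma}\label{lem:abate}
For $K$ large enough, the cycles do not accumulate in finite time. Moreover, on $\{\tau_j<\infty\}$,
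\[
c\,\epsilon_j\le\E_{\tau_j}[r_{j+1}-r_j]\le C\epsilon_j .
\]
\end{lemma}
\begin{proof}
The argument works under $\P^{\eta,\nu^*}$ for any policy $\eta$, and in particular under $\P^0$. Let $y=\log(X/A_j)$, and let $O$ be the time that $y$ spends below $\epsilon_j$ during the abatement phase. Then $r_{j+1}-r_j=\etam O$, and Lemma \ref{lem:layer}(i) gives the upper bound.

On $\{y<\epsilon_j\}$ we have $W_x\le C\epsilon_j$. By the Burkholder--Davis--Gundy inequality,
\[
\E_{\tau_j}\sup|G|\le CA_j\epsilon_j\big(\E_{\tau_j}O\big)^{1/2}+C\epsilon_j\E_{\tau_j}O\le CA_j\epsilon_j^{3/2}.
\]
So $|G|$ reaches $\theta_jA_j$ with conditional probability at most $C/K$.

Fix $t_0\in(0,1)$ with $b_0t_0\le0.05$. The event
\[
\Big\{\sup_{s\le t_0}\sigma|B_{\tau_j+s}-B_{\tau_j}|\le0.2,\quad\sigma(B_{\tau_j+t_0}-B_{\tau_j})\le-0.15\Big\}
\]
has a fixed positive probability. Recall that $y_{\tau_j}\le0.05$. On this event, Skorokhod's formula shows that the process reflected at $A_j$ satisfies $y\le0.5<\log2$ on $[\tau_j,\tau_j+t_0]$, and that $k$ grows by at least $0.05$ on this interval.

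Choose $K$ so that $C/K$ is less than half of that probability. Then, with conditional probability at least $c$, the phase lasts longer than $t_0$ and $k$ grows by at least $0.05$ during it. The conditional Borel--Cantelli lemma gives $\tau_j\to\infty$. Lemma \ref{lem:layer}(ii) gives $C\E_{\tau_j}O\ge c\epsilon_j-\epsilon_j^2$, which is the lower bound.
\end{proof}

From now on we work under $\P^{\eta^*,\nu^*}$.

\begin{lemma}\label{lem:settle}
Let $S$ be a stopping time with $\varsigma_j\le S<\tau_{j+1}$. There are a constant $C_2$ and a random variable $\Xi\ge0$ with $\E_S[\Xi^2]\le C\vartheta_j$ such that
\[
k_t-k_S\le C_2+\Xi\qquad\text{for }S\le t<\tau_{j+1}.
\]
Moreover, $\P_S(\tau_{j+1}\le S+1)\ge c$ on $\{X_S\le2A_j\}$.
\end{lemma}
\begin{proof}
In case (b) we have $A'/L\ge\e^{\vartheta_j}$. Hence $W_x(A',L)\ge c\vartheta_j$ and $\ud\log L\le-c\vartheta_j\,\ud k$. Since $\log L$ falls by at most $\vartheta_j$, the first claim holds with $\Xi=0$.

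In case (a), let $y=\log(X/A')$. If $y<\vartheta_j$, then $X<L$, and so $\ud\log L\ge(\rho-z_*)\,\ud t$. Since $\log L$ rises by at most $\vartheta_j$, the total time spent in $\{y<\vartheta_j\}$ is at most $C\vartheta_j$. Apply Lemma \ref{lem:layer}(ii) with $h=\vartheta_j$. Then $\langle M\rangle\le C\vartheta_j^3$, and the claim holds with $\Xi=\sup|M|/(2\vartheta_j)$ by Doob's inequality.

Suppose now that $X_S\le2A_j$ and $\tau_{j+1}>S+1$. Then $X_{S+1}\ge A_j/2$, so \eqref{eq:k} gives
\[
C_2+\Xi\ge k_{S+1}-k_S\ge-\log4-b_0-\sigma(B_{S+1}-B_S).
\]
This is impossible if $\Xi\le1$ and $\sigma(B_{S+1}-B_S)<-(C_2+1+\log4+b_0)$. These two conditions hold together with conditional probability at least $c-C\vartheta_j$, which is at least $c/2$ for large $r_*$.
\end{proof}

\begin{lemma}\label{lem:part}
For $\varepsilon_0$ small enough, we have $N<\infty$, and $V_T\ge\hat v(R_T,X_{T-})$ on $\{T<\infty\}$ for every stopping time $T$. More precisely, on $\{\tau_j\le T<\tau_{j+1},\ X_T\le2A_j\}$,
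\begin{equation}\label{eq:slack}
V_T-\hat v(R_T,X_{T-})\ge c\,A_j\epsilon_j/r_j .
\end{equation}
\end{lemma}
\begin{proof}
Let $\tau_j\le T<\tau_{j+1}$. By \eqref{eq:band}, Lemma \ref{lem:layer}(i) applies on each interval $[T+i,T+i+1]$, with
\[
y=\log(X/\hat a(R))+2\vartheta_j,\qquad h=4\vartheta_j .
\]
On this interval $\hat a(R)\le C(1+i)^pA_j$ and $\ud\nu^*\le C\hat a(R)\,\ud k$. Taking $T=\tau_0$ shows that $N<\infty$, so \eqref{eq:id} is available. By Lemma \ref{lem:H},
\[
\ud\ell_t\le C\hat a(R_t)\big(\vartheta_j1_{\{y_t<h\}}\ud t+\vartheta_j^2\,\ud k_t\big).
\]
A lump sum at $T$ itself causes a loss of at most $C\vartheta_j^3A_j$, because the part of it that lies below $\hat a(R_T)$ causes none. Summing over $i$, we obtain
\[
\E_T\int_{[T,\infty)}\e^{-\rho(t-T)}\ud\ell_t\le C\vartheta_j^2A_j\le CK^2\varepsilon_0^2\,A_j\epsilon_j/r_j .
\]

Assume now that $X_T\le2A_j$. At $S=T\vee\varsigma_j\le T+1$ we still have $X_S\le2A_j$. By Lemma \ref{lem:settle}, the next cycle starts by time $T+2$ with conditional probability at least $c$. Its abatement phase then ends by time $T+3$. Lemma \ref{lem:abate} and \eqref{eq:gain} give
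\[
\E_T\int_T^\infty\e^{-\rho(t-T)}(\hat v_r-\hat v_x)\eta^*_t\,\ud t\ge c\,A_j\epsilon_j/r_j .
\]
Choosing $\varepsilon_0$ so that $CK^2\varepsilon_0^2\le c/2$, we obtain \eqref{eq:slack} from \eqref{eq:id}.

If $X_T>2A_j$, the integrand in \eqref{eq:id} vanishes until $X$ returns to $2A_j$. If $T<\tau_0$, it vanishes until $\tau_0$. In both cases the claim follows from \eqref{eq:slack}.
\end{proof}

\subsection{Verification}

\begin{proof}[{\bf Proof of Theorem \ref{thm:lower}}]
\emph{The firm.} Under any policy $\eta$, equation \eqref{eq:prom} shows that
\[
\e^{-\rho t}w_t+\int_0^t\e^{-\rho s}(X_s+\zeta_s\eta_s)\,\ud s
\]
is a nonnegative local martingale. Since $\zeta\ge0$, we get $\mathcal J^F(\eta,\nu^*)\le w_0$. Under $\eta^*$ it is a martingale, $\zeta\eta^*=0$, and $\E[\e^{-\rho t}w_t]\to0$. So equality holds for $\eta^*$.

\emph{The investor.} Let $\nu$ be a deviation with finite payoff, and let $T=T_\nu$. Play coincides with the prescribed play before $T$, and there is no abatement afterwards. By \eqref{eq:id}, her continuation payoff at $T$ is at most $\hat v(R_T,X_{T-})$. By Lemma \ref{lem:part}, following $\nu^*$ gives at least as much. Hence we have an equilibrium.

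The same two arguments, with $w=W(X,\hat a(r))$, show that no abatement together with reflection at $\hat a(r)$ is an equilibrium from every state. This proves the last assertion of the theorem. Part (i) follows from $\E[\e^{-\rho\tau_0}]=\phi$, Lemma \ref{lem:abate} and \eqref{eq:slack} at $T=\tau_0$.

\emph{Long-run growth.} Let $\mu<\sigma^2/2$. Since $X$ is bounded away from zero and $Y\le B$, equation \eqref{eq:k} gives
\[
\liminf_{t\to\infty}k_t/t\ge\sigma^2/2-\mu>0\quad\text{a.s.}
\]
The increase of $k$ during one cycle has conditional second moment at most $C$. For the abatement phase this follows from Skorokhod's formula, and for the settlement phase from Lemma \ref{lem:settle}. The lump sums after $\tau_0$ contribute at most $1$ per cycle. Thus all $\tau_j$ are finite. By \eqref{eq:slln}, applied in the filtration $(\mathcal F_{\tau_j})$, we have $\limsup_jk_{\tau_j}/j\le C$. Therefore $\limsup_j\tau_j/j\le C$.

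Let $U_j=r_{j+1}^{3/2}-r_j^{3/2}$. Lemma \ref{lem:abate} gives $c\le\E_{\tau_j}[U_j]\le C$, and clearly $0\le U_j\le C(r+j)^{1/2}$. By \eqref{eq:slln}, $\liminf_jr_j^{3/2}/j\ge c$. Since $R_t\ge r_j$ for $\tau_j\le t<\tau_{j+1}$, part (ii) follows.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:disc}}]
The investor's rule is to reimburse the observed abatement and, in addition, to reflect $X$ at $\hat a(R)$. Let $X^0$ be the uncontrolled capacity. Under this rule,
\[
X_t=X^0_t\max\Big\{1,\ \sup_{s\le t}\hat a(R_s)/X^0_s\Big\},
\]
which is nondecreasing in $\eta$. So $\eta\equiv\etam$ is a best response. Let $\nu^*$ be the resulting investment. It has $N<\infty$ by Lemma \ref{lem:layer}(i).

The firm's rule is to abate at rate $\etam$ until the investment first differs from $\nu^*$, and never afterwards. On the equilibrium path, $\ud\ell=(\alpha-\hat v_x)\etam\,\ud t$. So \eqref{eq:id} and \eqref{eq:gain} give
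\[
V_T-\hat v(R_T,X_{T-})=\etam\,\E_T\int_T^\infty\e^{-\rho(t-T)}(\hat v_r-\alpha)\,\ud t\ge c\,\hat a(R_T)/R_T .
\]
As in the previous proof, the investor has no profitable deviation.
\end{proof}

\section{Conclusions}\label{sec:concl}

In the game studied here, impact investing can work without disclosure, but at a slower rate. The investor can induce abatement by insuring the firm in a thin layer above the investment threshold. That layer must narrow as abatement accumulates. When $\mu<\sigma^2/2$ and the initial abatement is large, the fastest pure-strategy equilibrium growth of $R_t$ falls from order $t$ with disclosure to order $t^{2/3}$ without it. The linear growth of the zero-noise solution of \cite{DGT} thus survives a positive volatility, however small, only if the investor has more information than the firm's financial performance.

Several questions remain open. Our constants depend on $\sigma$, and we make no claim about the limit $\sigma\to0$ over a fixed horizon. We have not treated unequal discount rates, the case $\beta+\gamma\le1$, attainability from small $r$, or long-run growth under mixed strategies. It would also be interesting to identify the best constant in the two-thirds law.

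\end{document}
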